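\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathrm{E}}
\newcommand{\Prb}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dr}{\,\mathrm{d}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\Bb}{\overline{B}}
\newcommand{\hin}{h_{\mathrm{in}}}
\newcommand{\hout}{h_{\mathrm{out}}}
\allowdisplaybreaks

\begin{document}

\title{Limits of graph-based bias correction for\\ Chatterjee's correlation coefficient}
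\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{ACH} removed the bias of Chatterjee's nearest neighbor (NN) graph-based correlation coefficient by a regression on the coordinates of the covariates. We determine what can be achieved without the coordinates, by an arbitrary function of the responses and the ordered $k$-NN graph, where $2\le k\le \log n/(\log\log n)^2$. Suppose that the covariates have a density on $[0,1]^d$, $d\ge3$, and that the conditional distribution function has two bounded derivatives in the covariates. Up to a factor $n^{o(1)}$, the minimax error of such estimators is $n^{-1/2}+n^{-2/d}$ over densities uniformly close to one. It is $n^{-1/2}+n^{-3/d}$ over Lipschitz densities bounded below on an unknown, possibly disconnected, support that satisfies two standard volume conditions. Uniform root-$n$ consistency is possible exactly when $d\le4$ and $d\le6$, respectively. Above these dimensions, the lower bounds hold even if the conditional distribution is known and affine in the covariates, in which case a sample variance is root-$n$ consistent.
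\end{abstract}

\section{Introduction}

The dependence measure of \citet{DSS} is zero exactly under independence and one exactly under functional dependence. \citet{Cha} estimated it from ranks, and \citet{AC} extended his estimator to a covariate in $\R^d$ by pairing each observation with its nearest neighbor (NN). Their coefficient sees the covariates only through a graph. In particular, it requires no regression fit.

The price is a bias. Under smoothness conditions on the conditional distribution, the covariate density and the support, \citet{ACH} bounded it by $O(n^{-2/d}+n^{-1})$, which is negligible when $d\le3$. For general $d$, and with no smoothness of the density, they subtracted an estimate of the bias obtained from a nonparametric regression. This step uses the coordinates of the covariates, and one may hope to avoid it. In entropy estimation, for instance, signed weights on the first $k$ neighbors cancel the leading bias terms \citep{BSY}. A graph offers many more possibilities, since weights may depend on degrees, on longer paths, or on the responses.

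This article first gives lower bounds that cover all of these possibilities. They apply to every function of the responses and the ordered $k$-NN graph, for $k\le\log n/(\log\log n)^2$. When $d\ge5$, no such estimator has worst-case error smaller than $n^{-2/d-o(1)}$ over densities that are uniformly close to one on the unit cube. This is so even if the conditional distribution of the response is known and affine in the covariate. Moreover, every sequence of such estimators fails to be root-$n$ consistent at some \emph{fixed} law satisfying the distributional assumptions of the correction theorem of \citet{ACH}. Under those assumptions, information beyond the graph is necessary.

Second, we show that a tuning-free coefficient based on two neighbors attains the lower bounds up to a factor $n^{o(1)}$, when the conditional distribution has two bounded derivatives. For $d\ge3$ and $k\ge2$ in the above range, the optimal error is thus $n^{-1/2}+n^{-\kappa}$ up to that factor, with $\kappa$ as follows. The classes are defined in Assumption~\ref{ass:design}.
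\begin{center}
\begin{tabular}{lcc}
\hline
Covariate density, supported in $[0,1]^d$ & $\kappa$ & root-$n$ if and only if\\
\hline
continuous and uniformly close to one & $2/d$ & $d\le4$\\
Lipschitz and bounded below on an unknown regular support & $3/d$ & $d\le6$\\
$\alpha$-H\"older on $\R^d$, $0<\alpha\le2$, not bounded below & $\frac{2+\alpha}{d+\alpha}$ & $d\le4+\alpha$\\[2pt]
\hline
\end{tabular}
\end{center}
In the second row, ``regular'' refers to the two volume conditions on which the bias bound of \citet{ACH} rests. Under these conditions, their exponent $2/d$ can be raised to $3/d$ within the graph, and no further.

\medskip
\noindent{\bf Notation.} Write $[n]=\{1,\dots,n\}$, $a\wedge b=\min\{a,b\}$ and $a\vee b=\max\{a,b\}$. The open and closed Euclidean balls are $B(x,u)$ and $\Bb(x,u)$. The volume of a set $A$ is $|A|$, the first coordinate of $x$ is $x^{(1)}$, and $e_1$ is the first basis vector. Positive constants $c,C$ may change from line to line, but never depend on $n$ or $k$. We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$.

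\section{Graph-based correlation coefficients}

The following is assumed throughout.

\begin{assumption}\label{ass:dgp}
The pairs $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ in $\R^d\times\R$ are i.i.d., and $d\ge3$. The vector $X$ has a Lebesgue density $f$ with support $\Xc\subseteq[0,1]^d$, and the law $\mu$ of $Y$ has no atoms.
\end{assumption}

Let $G_x(t)=\Prb(Y\ge t\mid X=x)$. The dependence measure is
\begin{equation}\label{eq:T}
T=6\int\Var\{G_X(t)\}\dr\mu(t)=1-6\int\E\big[G_X(t)\{1-G_X(t)\}\big]\dr\mu(t).
\end{equation}
Let $R_i$ be the rank of $Y_i$, and let $N_a(i)$ index the $a$-th nearest neighbor of $X_i$ among the other covariates. The coefficient of \citet{AC}, in the form used by \citet{ACH}, is
\[
T_n^{\rm AC}=\frac{6}{n^2-1}\sum_{i=1}^n (R_i\wedge R_{N_1(i)})-\frac{2n+1}{n-1}.
\]
We record the two results that motivate this work. Our proofs use neither of them.

\begin{theorem}[\citealp{ACH}, Theorems 3.1 and 4.1]\label{thm:known}\leavevmode
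\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Suppose that $\Xc$ has a Lipschitz boundary and that $f$ is Lipschitz and bounded away from zero on $\Xc$. Suppose that the functions $G_\cdot(t)$ extend to $[0,1]$-valued $C^2$ functions with uniformly bounded first and second derivatives. Then $\E T_n^{\rm AC}-T=O(n^{-2/d})$.
\item Suppose that $f$ is bounded away from zero on $\Xc$ and that $\E\|X_1-X_{N_1(1)}\|^p=O(n^{-p/d})$ for all $p>0$. Suppose that the derivatives of $G_\cdot(t)$ of orders $1$ and $\lfloor d/2\rfloor+1$ are uniformly bounded. Given an estimator of $G$ that meets the rate conditions in their Assumption 4.3, a regression-adjusted version of $T_n^{\rm AC}$ is root-$n$ consistent.
\end{enumerate}
\end{theorem}

The \emph{ordered $k$-NN graph} is the array $\mathcal G_{n,k}=(N_a(i):i\in[n],a\in[k])$. A \emph{$k$-graph estimator} is any measurable function of $(\mathcal G_{n,k},Y_1,\dots,Y_n)$. It need not be local, linear or rank-based. For a class $\Pc$ of laws of $(X,Y)$, let
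\[
\mathcal R_{n,k}(\Pc)=\inf_{\hat T}\sup_{P\in\Pc}\E_P|\hat T-T(P)|,
\]
where the infimum is over all $k$-graph estimators.

Limit theory for $T_n^{\rm AC}$ is due to \citet{LH}. The regression adjustment has been carried over to conditional dependence by \citet{GHL}, and \citet{DH} construct efficient cross-fitted estimators of $T$. Both constructions use the coordinates. Recovery of densities or positions from unweighted neighborhood graphs has been studied by \citet{vLA} and \citet{ACPV}, among others. We know of no earlier lower bound for the estimation of $T$ that isolates the cost of observing only the graph.

Our proof uses two priors with matching moments \citep{LNS}, Poisson sampling as in \citet{WY}, and perturbations of the covariate density as in \citet{RTLV}. The closest lower bound is that of \citet{AL} for a constant conditional variance under rough design. It also relies on moment matching, and it loses a factor $\exp(-C\sqrt{\log n})$, as ours does for fixed $k$. In these last two papers the covariates are observed, and the difficulty comes from the limited smoothness of the regression function. Here the regression function can be known and affine.

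\section{Lower bounds}\label{sec:lower}

Fix $M\ge1$, and let $\delta(x)$ be the distance from $x$ to $\partial\Xc$.

\begin{assumption}[Smoothness of $G$]\label{ass:G}
For every $t$, the function $G_\cdot(t)$ is the restriction to $\Xc$ of a $C^2$ function on $\R^d$ whose gradient and Hessian have norm at most $M$.
\end{assumption}

\begin{assumption}[Design]\label{ass:design}
One of the following conditions holds. Each comes with an exponent $\kappa$.
\begin{enumerate}[label=(\Alph*),itemsep=0pt]
\item For a given $\varepsilon\in(0,1)$, $f$ is continuous on $[0,1]^d$ and $|f-1|\le\varepsilon$ there. Set $\kappa=2/d$.
\item On $\Xc$, $f$ is $M$-Lipschitz and $f\ge1/M$. For a given $\gamma\in(0,1]$, all $x\in\Xc$ and all $u\in(0,1]$,
\begin{equation}\label{eq:vol}
|\Xc\cap B(x,u)|\ge u^d/M,\qquad \Prb\{\delta(X)\le u\}\le Mu^\gamma .
\end{equation}
Set $\kappa=(2+\gamma)/d$.
\item For a given $\alpha>0$, the H\"older norm of $f$ in $C^\alpha(\R^d)$ is at most $M$. For integer $\alpha$, this means that the derivatives of order $\alpha-1$ are Lipschitz. Set $\kappa=(2+\alpha)/(d+\alpha)$.
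\end{enumerate}
\end{assumption}

From now on, $\Pc$ is the class of all laws satisfying Assumptions~\ref{ass:dgp} and~\ref{ass:G} and a chosen one of (A), (B), (C). With $\gamma=1$, conditions \eqref{eq:vol} amount to the two geometric conditions of \citet{VTY}. A compact set with Lipschitz boundary satisfies them for some $M$, and they are the quantitative properties of the support behind Theorem~\ref{thm:known}(i); see \citet[Lemmas 7.1 and 7.2]{ACH}.

Our least favorable laws share the conditional density
\begin{equation}\label{eq:q}
q_\theta(y\mid x)=1+\theta(x)(2y-1),\quad 0\le y\le1,\qquad\text{with }\theta(x)=x^{(1)}-\tfrac12 .
\end{equation}
Then $G_x(t)=1-t+\theta(x)t(1-t)$ for $t\in[0,1]$, so Assumption~\ref{ass:G} holds. The density of $\mu$ is $1+(2t-1)\E\theta(X)$. By symmetry, $\int t^2(1-t)^2\dr\mu(t)=1/30$, and hence
\begin{equation}\label{eq:Tvar}
T=\Var(X^{(1)})/5 .
\end{equation}
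With the coordinates, a sample variance estimates $T$ at rate $n^{-1/2}$, whatever $f$ is.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $M\ge M_0$, where $M_0$ depends only on $d$ and, in case (C), on $\alpha$. There are $c,C>0$ such that, for all sufficiently large $n$ and all
\begin{equation}\label{eq:k}
1\le k\le \frac{\log n}{(\log\log n)^2},
\end{equation}
we have
\[
\mathcal R_{n,k}(\Pc)\ge c\Big\{n^{-1/2}+n^{-\kappa}\exp\big(-C\sqrt{k\log n}\big)\Big\}.
\]
If $\kappa<1/2$, the same bound holds over the laws in $\Pc$ with conditional density \eqref{eq:q}.
\end{theorem}

Under \eqref{eq:k}, the exponential factor is $n^{-o(1)}$. The last assertion shows that no further smoothness of $G$ improves the exponent.

Theorem~\ref{thm:known} concerns a fixed law, whereas a least favorable law may change with $n$. In the setting of rough densities, the obstruction persists for fixed laws. Let $\mathcal D$ be the set of positive continuous probability densities on $[0,1]^d$, with the uniform metric. Let $\Prb_f$ refer to the covariate density $f$ and the conditional density \eqref{eq:q}.

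\begin{theorem}[Failure at a fixed law]\label{thm:fixed}
Let $d\ge5$, and let $\hat T_n$ be $k_n$-graph estimators, where $k_n$ satisfies \eqref{eq:k} for large $n$. There is a residual, and therefore dense, set of $f\in\mathcal D$ for which
\[
\limsup_{n\to\infty}\Prb_f\big(|\hat T_n-T|>n^{-2/d-\zeta}\big)\ge\tfrac13\qquad\text{for every }\zeta>0 .
\]
In particular, $\hat T_n$ is not root-$n$ consistent at any of these laws.
\end{theorem}

All these laws satisfy the conditions on $f$ and $G$ in Theorem~\ref{thm:known}(ii).

\begin{remark}[Idea of the proof]
Surround $k+1$ sample points by a cage of other sample points, so that no edge joins them to the rest of the graph. One of the enclosed points can then be moved a little without changing the graph. The likelihood of its response is affine in its position, whereas \eqref{eq:Tvar} is quadratic. A second difference in this position therefore changes $T$ and leaves the data unchanged. The work is to realize this operation as a difference of two mixtures of i.i.d.\ laws with admissible densities.
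\end{remark}

\begin{remark}[Scope]
The estimators do not observe edge lengths, and we make no claim for $k$ beyond \eqref{eq:k}. In case (B), the least favorable $X$ is uniform on a set with Lipschitz boundary, so each of these laws satisfies the conditions of Theorem~\ref{thm:known}(i). The constants in \eqref{eq:vol} stay bounded, but the number of components of the support grows with $n$. We do not determine the rate for Lipschitz densities bounded below on one fixed domain.
\end{remark}

\section{Attaining the bounds}\label{sec:upper}

\subsection{Method}

Let $\varrho(u;v,w)$ be the distance from $u$ to the interval $[v\wedge w,v\vee w]$, and define the $2$-graph estimator
\[
\tilde T_n=1-\frac{6}{n(n+1)}\sum_{i=1}^n\varrho\big(R_i;R_{N_1(i)},R_{N_2(i)}\big).
\]
Since $\varrho(u;v,w)=\int\{\one(u\ge t)-\one(v\ge t)\}\{\one(u\ge t)-\one(w\ge t)\}\dr t$, this is a rank version of the product estimator of residual variance studied by \citet{DSGW} and \citet{LCL08,LCL10}. The use of two neighbors to reduce bias is due to these authors. We include the analysis because we need it uniformly over our three classes.

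\subsection{Theory}

\begin{theorem}[Upper bound]\label{thm:upper}
In cases (A) and (B), and in case (C) with $\alpha\le2$,
\[
\sup_{P\in\Pc}\E_P|\tilde T_n-T|\lesssim n^{-1/2}+n^{-\kappa}.
\]
\end{theorem}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together give the following.

\begin{corollary}\label{cor}
Let $M\ge M_0$, let $k=k_n\ge2$ satisfy \eqref{eq:k}, and in case (C) let $\alpha\le2$. Then
\[
\mathcal R_{n,k}(\Pc)=n^{-\min\{\kappa,1/2\}+o(1)} .
\]
Moreover, $\mathcal R_{n,k}(\Pc)=O(n^{-1/2})$ if and only if $d\le4$ in case (A), $d\le4+2\gamma$ in case (B), and $d\le4+\alpha$ in case (C).
\end{corollary}

For $\alpha>2$ we have only the lower bound. It shows that root-$n$ estimation over class (C) requires at least $d-4$ derivatives of the density.

\section{Proofs}

\subsection{Proofs for Section~\ref{sec:lower}}

We perturb the density inside many small balls, each a scaled copy of the \emph{cell} $U=B(0,12)$. The first lemma places $k+1$ sites near the center of the cell and a cage of sites around them. All lemmas are proved in Section~\ref{sec:lemmas}.

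\begin{lemma}\label{lem:sites}
There are $c,C>0$, depending only on $d$, with the following property. For every $k\ge1$, we have $\eta:=ck^{-3}\le1/8$, and there are points $a_1,\dots,a_r$ with $k+2\le r\le Ck$ such that:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item the balls $\Bb(a_i,4\eta)$ are disjoint, those with $i\le k+1$ lie in $B(0,1)$, and $\|a_i\|=10$ for $i>k+1$;
\item for all choices of $x_i\in\Bb(a_i,2\eta)$, $i\le k+1$, the pairwise distances are distinct and come in the same order;
\item every point of norm $10$ is within distance $1/2$ of at least $k+1$ of the $a_i$ with $i>k+1$.
\end{enumerate}
\end{lemma}

Call a finite list $((x_l,y_l))_{l\le j}$ in $U\times[0,1]$ \emph{sealed} if
\begin{itemize}[itemsep=0pt]
\item at least $k+1$ of the $x_l$ lie in $\Bb(0,1)$;
\item no $x_l$ satisfies $1<\|x_l\|<9$; and
\item every ball $\Bb(a_i,\eta)$ with $i>k+1$ contains some $x_l$.
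\end{itemize}
The points of a sealed list that lie in $\Bb(0,1)$ are \emph{hidden}. Define a map $\Phi$ on lists as follows. On a sealed list, it erases the locations of the hidden points and records instead the ordered $k$-NN graph that they form among themselves. It keeps all indices, all responses and all other locations. Other lists are left unchanged. Ties between distances form a null set and are ignored.

\begin{lemma}\label{lem:shield}
Add finitely many points outside $U$ to a sealed list. In the $k$-NN graph of the resulting configuration, no edge in either direction joins a hidden point to a point that is not hidden.
\end{lemma}

We next define the perturbations, called \emph{patterns}. They are built from functions $b,\hin,\hout:\R^d\to[0,1]$ chosen in one of two ways.
\begin{itemize}[itemsep=0pt]
\item \emph{Sharp type.} Here $b$, $\hin$ and $\hout$ are the indicators of
\[
\Bb(0,1),\qquad \Bb(0,1)\setminus\bigcup_{i\le k+1}B(a_i,3\eta),\qquad \{\|x\|\ge9\}\setminus\bigcup_{i>k+1}B(a_i,3\eta).
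\]
\item \emph{Smooth type.} Here $b$ is a fixed nonzero $C^\infty$ function supported in $B(0,1)$, and $\hin=0$. The function $\hout$ is fixed and $C^\infty$, equal to $0$ on $B(0,11)$ and to $1$ outside $B(0,23/2)$.
\end{itemize}
Let $\beta=\int b$. For $\sigma\in\{-1,0,1\}$, put
\[
b_1^\sigma(x)=b\Big(\frac{x-a_1-\sigma\eta e_1}{\eta}\Big),\qquad b_i^\sigma(x)=b_i(x)=b\Big(\frac{x-a_i}{\eta}\Big)\quad(i\ge2).
\]
The pattern with parameters $\omega\in\{0,1\}^r$, $\rho\in[1/2,1]$ and $\sigma$ is
\begin{equation}\label{eq:pattern}
s(x)=\hin(x/\rho)+\sum_{i\le k+1}\omega_ib_i^\sigma(x/\rho)+\sum_{i>k+1}\omega_ib_i(x)+\hout(x).
\end{equation}
A third, \emph{$\varepsilon$-flat type} consists of the functions $1+\tau(s-1)$, with $s$ of smooth type and $0\le\tau\le\varepsilon<1$. The summands in \eqref{eq:pattern} have disjoint supports. Hence every pattern takes values in $[0,1]$ and equals $1$ outside $U$.

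The next lemma is the core of the argument. It gives a signed combination of patterns that cannot be seen after applying $\Phi$ to lists of length at most $J$, but that changes a second moment.

\begin{lemma}\label{lem:moments}
Fix one of the three types and an integer $J\ge r$. There is a finite family of patterns $s$ of this type, with real weights $w(s)$, such that
\[
1\le W:=\sum_s|w(s)|\le C^J,
\]
where $C$ depends only on $d$ and, for the flat type, on $\varepsilon$. The functions $m_j(x_1,\dots,x_j)=\sum_sw(s)\prod_{l\le j}s(x_l)$ on $U^j$ have the following properties.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Let $0\le j\le J$, and let $\vartheta:U\to[-1/2,1/2]$ be affine. The signed measure on lists of length $j$ with density $m_j(x_1,\dots,x_j)\prod_lq_\vartheta(y_l\mid x_l)$ has image zero under $\Phi$. In particular, $\int m_j=0$.
\item Let $1\le j\le J$ and $I_j(\varphi)=\int_{U^j}m_j(x_1,\dots,x_j)\sum_l\varphi(x_l)\dr x$. Then $I_j(\varphi)=0$ for affine $\varphi$. For $\varphi_0(x)=(x^{(1)})^2$,
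\[
I_j(\varphi_0)\ge0\qquad\text{and}\qquad I_r(\varphi_0)=2\,r!\,\eta^2(\beta\eta^d)^r .
\]
\end{enumerate}
\end{lemma}

Set
\[
L=\sqrt{(\log n)/k},\qquad \Lambda=\sqrt{k\log n}=kL,\qquad V_0=e^{-L}.
\]
Under \eqref{eq:k} and for large $n$,
\begin{equation}\label{eq:scales}
L\ge\log\log n,\qquad L\Lambda=\log n,\qquad k\log k\le\Lambda\le\frac{\log n}{\log\log n}.
\end{equation}
Both theorems of Section~\ref{sec:lower} follow from the next proposition.

\begin{proposition}\label{prop}
Fix a type of pattern. There are $C_*$ and $n_0$, depending only on $d$ and the type, such that the following holds for $n\ge n_0$ and $k$ as in \eqref{eq:k}. Let $f_0$ be a probability density on $[0,1]^d$ that equals a constant $\bar f$ on disjoint balls $B(z_\nu,12\ell)\subseteq[0,1]^d$, $\nu\in[K]$, of total mass at most $1/2$. Suppose that
\[
n\bar f\ell^d=V_0\qquad\text{and}\qquad \Delta:=K\bar f\ell^{d+2}e^{-C_*\Lambda}\ge n^{-1/2}.
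\]
For a vector $\bs=(s_1,\dots,s_K)$ of patterns of the given type, let
\[
g_\bs(x)=f_0(x)\prod_{\nu=1}^Ks_\nu\Big(\frac{x-z_\nu}{\ell}\Big),\qquad f_\bs=\frac{g_\bs}{\int g_\bs}.
\]
Then for every $k$-graph estimator $\hat T$ there is an $\bs$ with $\Prb_{f_\bs}(|\hat T-T|>\Delta)\ge2/5$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:moments} with $J=\lceil4\Lambda\rceil$, which is at least $r$ for large $n$. Write $|s|=\int_Us$, and let $A_p(\bs)=\int g_\bs\theta^p$ for $p=0,1,2$. Then $A_0\in[1/2,1]$, and $K\bar f\ell^d|U|\le1/2$.

\medskip\noindent{\bf Step 1: Two priors.}
Let $\pi_0=|w|/W$, and let $\E_0$ be expectation under $\pi_0^{\otimes K}$. Put
\[
n'=n/\E_0A_0\in[n,2n],\qquad V=n'\bar f\ell^d\in[V_0,2V_0].
\]
For large $n$ we have $V|U|\le1/2$, and \eqref{eq:scales} gives
\begin{equation}\label{eq:tail}
W\sum_{j\ge J}\frac{(V|U|)^j}{j!}\le2(Ce^{-L})^J\le n^{-3}.
\end{equation}
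Let $w'(s)=w(s)e^{V|s|}$ and $\bar w=\sum_sw'(s)=\sum_{j\ge0}(V^j/j!)\int m_j$. By Lemma~\ref{lem:moments}(i) and \eqref{eq:tail}, $|\bar w|\le n^{-3}$. Also $|w'|\le2W\pi_0$. Therefore
\[
\pi_\pm=\pi_0\pm\frac{w'-\bar w\pi_0}{4W}
\]
are probability distributions on patterns.

Under $\Prb_\pm$, draw $\bs$ from $\pi_\pm^{\otimes K}$, and then draw a Poisson process on $[0,1]^d\times[0,1]$ with intensity $n'g_\bs(x)q_\theta(y\mid x)$. Let $S$ be its number of points, and label the points in uniformly random order. Given $\bs$ and $S=n$, they form an i.i.d.\ sample from $\Prb_{f_\bs}$. On the event $S=n$, we evaluate $\hat T$ on this sample.

\medskip\noindent{\bf Step 2: The graph does not distinguish the priors.}
Rescale the $\nu$-th ball to $U$, let $\theta_\nu(x)=\theta(z_\nu+\ell x)$, and list the points of this ball in random order. Given $s_\nu=s$, the law of the list has density
\[
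e^{-V|s|}\frac{V^j}{j!}\prod_{l\le j}s(x_l)q_{\theta_\nu}(y_l\mid x_l)
\]
on lists of length $j$. Let $Q_{\nu,s}$ be its image under $\Phi$. In $\sum_sw'(s)Q_{\nu,s}$ the exponential factors cancel, and lists of length at most $J$ contribute zero by Lemma~\ref{lem:moments}(i). By \eqref{eq:tail}, the rest has total variation norm at most $n^{-3}$. Hence
\[
\Big\|\sum_s\{\pi_+(s)-\pi_-(s)\}Q_{\nu,s}\Big\|_{\rm TV}\le\frac{n^{-3}+|\bar w|}{2W}\le n^{-3}.
\]
Under either prior, the $K$ lists and the process outside the balls are independent. The law of the latter does not depend on the prior.

The $K$ images under $\Phi$ and the outside process determine the whole graph with its responses. Indeed, by Lemma~\ref{lem:shield}, the neighbors of a hidden point are those recorded by $\Phi$. The neighbors of any other point are its nearest among the points whose locations have been kept. Since $K\le n/V_0\le n^2$, for every Borel set $F\subseteq\R$ we obtain
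\begin{equation}\label{eq:TV}
\big|\Prb_+(S=n,\hat T\in F)-\Prb_-(S=n,\hat T\in F)\big|\le Kn^{-3}\le n^{-1}.
\end{equation}

\medskip\noindent{\bf Step 3: The priors separate $T$.}
For $|\varphi|\le1$, expanding the exponential and using \eqref{eq:tail} gives
\[
\sum_sw'(s)\int_Us\varphi=\sum_{j=1}^J\frac{V^{j-1}}{j!}I_j(\varphi)+O(n^{-3}).
\]
Up to a term that does not depend on $\bs$, $A_p(\bs)$ equals $\bar f\ell^d\sum_\nu\int_Us_\nu\theta_\nu^p$. The functions $1$, $\theta_\nu$ and $\theta_\nu^2-\ell^2\varphi_0$ are affine. Lemma~\ref{lem:moments}(ii) therefore yields
\begin{equation}\label{eq:means}
\E_\pm A_p=\E_0A_p\pm\Gamma\,\one(p=2)+O(n^{-3}),
\end{equation}
where
\[
\Gamma=\frac{K\bar f\ell^{d+2}}{4W}\sum_{j=1}^J\frac{V^{j-1}}{j!}I_j(\varphi_0)\ge K\bar f\ell^{d+2}\,\frac{V^{r-1}\eta^2(\beta\eta^d)^r}{2W}.
\]
By \eqref{eq:scales}, each of $\log W$, $r\log(1/V)$ and $r\log\{1/(\beta\eta)\}$ is at most $C\Lambda$. We can thus choose $C_*$ so that $\Gamma\ge20\Delta$. By independence of the patterns,
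\begin{equation}\label{eq:var}
\Var_\pm(A_p)\le K(\bar f\ell^d|U|)^2\lesssim V_0/n .
\end{equation}

By \eqref{eq:Tvar}, the value of $T$ at $f_\bs$ is
\[
T(\bs)=\Psi(A_0,A_1,A_2):=\frac15\Big(\frac{A_2}{A_0}-\frac{A_1^2}{A_0^2}\Big).
\]
The function $\Psi$ is Lipschitz on $[1/2,1]\times[-1,1]^2$. It is affine in its last argument, with slope at least $1/5$. Let $T_0=\Psi(\E_0A_0,\E_0A_1,\E_0A_2)$. By \eqref{eq:means},
\[
\pm\{\Psi(\E_\pm A_0,\E_\pm A_1,\E_\pm A_2)-T_0\}\ge4\Delta-O(n^{-3})\ge3\Delta .
\]
Chebyshev's inequality, \eqref{eq:var} and $\Delta\ge n^{-1/2}$ now give
\begin{equation}\label{eq:sep}
\Prb_+\{T(\bs)\le T_0+\Delta\}+\Prb_-\{T(\bs)\ge T_0-\Delta\}\lesssim V_0 .
\end{equation}

\medskip\noindent{\bf Step 4: Return to a fixed sample size.}
The graph of a subsample is not a function of the graph of the sample, so we cannot discard surplus points. We condition on $S=n$ instead. Given $\bs$, $S$ is Poisson with mean $n'A_0$. By Stirling's formula, $\Prb(S=n\mid\bs)\le n^{-1/2}$ always, and $\Prb(S=n\mid\bs)\ge cn^{-1/2}$ when $|n'A_0-n|\le\sqrt n$. By \eqref{eq:means} and \eqref{eq:var}, this last event has probability $1-O(V_0)$. Hence $\Prb_\pm(S=n)\ge cn^{-1/2}$.

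It follows that the conditional law of $\bs$ given $S=n$ has a bounded density with respect to its prior. Thus \eqref{eq:sep} also holds given $S=n$. Applying \eqref{eq:TV} with $F=\R$ and $F=[T_0,\infty)$ gives
\[
\Prb_+(\hat T<T_0\mid S=n)+\Prb_-(\hat T\ge T_0\mid S=n)\ge1-Cn^{-1/2}.
\]
Outside the exceptional events in \eqref{eq:sep}, each of these two events implies $|\hat T-T(\bs)|>\Delta$. Therefore
\[
2\max_\bs\Prb_{f_\bs}(|\hat T-T|>\Delta)\ge1-Cn^{-1/2}-CV_0,
\]
where the maximum is over the finite support of the priors. Since $V_0\le1/\log n$, the right side is at least $4/5$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For each class, we choose $f_0$ and the balls so that every $f_\bs$ is admissible and $\Delta\ge n^{-\kappa}e^{-C\Lambda}$. We repeatedly use $L\le\Lambda$ and $\log(1/\eta)\lesssim\Lambda$.

\medskip\noindent{\bf Step 1: Class (A).}
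Take $f_0=1$, $\ell=(V_0/n)^{1/d}$, and $K\asymp\ell^{-d}$ balls in $[1/4,3/4]^d$. Use $(\varepsilon/2)$-flat patterns. Then $f_\bs$ is continuous, and $1-\varepsilon/2\le f_\bs\le(1-\varepsilon/2)^{-1}\le1+\varepsilon$. Moreover $K\ell^{d+2}\asymp\ell^2$, which gives the bound on $\Delta$.

\medskip\noindent{\bf Step 2: Class (B).}
Keep $f_0$ and $\ell$, and use sharp patterns. Place $K\asymp\ell^{\gamma-d}$ balls with disjoint closures in the slab
\[
[1/4,3/4]^{d-1}\times[1/2,1/2+25\ell^\gamma].
\]
Then $K\ell^{d+2}\asymp\ell^{2+\gamma}$. The density $f_\bs$ is uniform on a compact set of volume at least $1/2$, whose boundary consists of the boundary of the cube and finitely many disjoint spheres. It is admissible by the following lemma.

\begin{lemma}\label{lem:support}
For large $n$, these laws satisfy \eqref{eq:vol} with a constant $M$ that depends only on $d$.
\end{lemma}

\noindent{\bf Step 3: Class (C).}
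Fix two $C^\infty$ functions $\chi,\chi'$ supported in $(0,1)^d$. Require that $0\le\chi\le1$, that $\chi=1$ on a cube $Q$, and that $\chi'$ be a probability density vanishing on $Q$. Define
\[
\ell=\Big(\frac{V_0}{n\eta^\alpha}\Big)^{1/(d+\alpha)},\qquad \bar f=(\eta\ell)^\alpha,\qquad f_0=\bar f\chi+\Big(1-\bar f\int\chi\Big)\chi' .
\]
Then $n\bar f\ell^d=V_0$, and $\ell\to0$ uniformly in $k$. Place $K\asymp\ell^{-d}$ balls in $Q$, and use smooth patterns. The derivatives of order $j$ of
\[
g_\bs(x)-f_0(x)=\bar f\sum_\nu\Big\{s_\nu\Big(\frac{x-z_\nu}{\ell}\Big)-1\Big\}
\]
are bounded by $C_j(\eta\ell)^{\alpha-j}$. By interpolation, the $C^\alpha$ norm of $f_\bs$ is bounded in terms of $d$ and $\alpha$. Finally, $K\bar f\ell^{d+2}\asymp\eta^\alpha\ell^{2+\alpha}$, which gives the bound on $\Delta$.

\medskip\noindent{\bf Step 4: Conclusion.}
If $\Delta\ge n^{-1/2}$, Proposition~\ref{prop} bounds the risk below by $2\Delta/5$, using only the conditional density \eqref{eq:q}. This proves the claim in that case. It is the case for all large $n$ when $\kappa<1/2$.

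Otherwise, it suffices to show $\mathcal R_{n,k}(\Pc)\ge cn^{-1/2}$. Fix an admissible $f$, and compare the conditional densities $q_\theta$ and $q_{(1-n^{-1/2})\theta}$. The Kullback--Leibler divergence between the full samples is at most $1/2$. By the calculation leading to \eqref{eq:Tvar}, the values of $T$ differ by at least $n^{-1/2}\Var(X^{(1)})/5$. Le Cam's two-point bound completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
The space $\mathcal D$ is an open subset of a complete metric space, so it is a Baire space. For rational $\zeta>0$ and an integer $n_1$, let
\[
\mathcal F_{\zeta,n_1}=\Big\{f\in\mathcal D:\ \Prb_f\big(|\hat T_n-T|>n^{-2/d-\zeta}\big)\le\tfrac13\text{ for all }n\ge n_1\Big\}.
\]
Since $T$ is continuous in $f$, Fatou's lemma shows that this set is closed. It suffices to show that its interior is empty.

Every nonempty open set $\mathcal O\subseteq\mathcal D$ contains a density $f_0$ that equals a constant $\bar f$ on some cube of mass at most $1/2$. Take $\ell=\{V_0/(n\bar f)\}^{1/d}$ and $K\asymp\ell^{-d}$ balls in that cube. With $\varepsilon$-flat patterns, $1-\varepsilon\le f_\bs/f_0\le(1-\varepsilon)^{-1}$. For a small fixed $\varepsilon$, all the $f_\bs$ therefore lie in $\mathcal O$. Now $\Delta=n^{-2/d-o(1)}$, which eventually exceeds both $n^{-2/d-\zeta}$ and, since $d\ge5$, $n^{-1/2}$. For a large $n\ge n_1$, Proposition~\ref{prop} gives an $f_\bs\in\mathcal O\setminus\mathcal F_{\zeta,n_1}$.
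\end{proof}

\subsection{Proof for Section~\ref{sec:upper}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $F_Y$ be the distribution function of $Y$, let $U_i=F_Y(Y_i)$, and set
\[
T_n^*=1-\frac6n\sum_{i=1}^n\varrho\big(U_i;U_{N_1(i)},U_{N_2(i)}\big).
\]

\noindent{\bf Step 1: Fluctuations.}
The function $\varrho$ is Lipschitz and positively homogeneous. By the Dvoretzky--Kiefer--Wolfowitz inequality,
\[
\E|\tilde T_n-T_n^*|\lesssim\E\max_i|R_i/(n+1)-U_i|\lesssim n^{-1/2}.
\]
Almost surely, the number of points having a given point among their two nearest neighbors is bounded in terms of $d$ \citep[Corollary 6.1]{GKKW}. Replacing one observation thus changes $T_n^*$ by $O(1/n)$. The Efron--Stein inequality gives $\Var(T_n^*)\lesssim1/n$. It remains to show $|\E T_n^*-T|\lesssim n^{-\kappa}$.

\medskip\noindent{\bf Step 2: A bound on the bias.}
With $Z_i(t)=\one(Y_i\ge t)$, we have $\varrho(U_i;U_j,U_l)=\int(Z_i-Z_j)(Z_i-Z_l)\dr\mu$. Conditioning on the covariates and using \eqref{eq:T},
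\[
\E T_n^*-T=-6\int\E\prod_{a=1}^2\big\{G_{X_{N_a(1)}}(t)-G_{X_1}(t)\big\}\dr\mu(t).
\]
Given $X_1=x$, the two neighbors have joint density at $(x',x'')$ equal to
\[
(n-1)(n-2)f(x')f(x'')\,\one(\|x'-x\|<\|x''-x\|)\,\Prb(\|X-x\|>\|x''-x\|)^{n-3}.
\]
Given also their distances $D_1<D_2$ from $x$, their directions are therefore independent. The $a$-th direction has density proportional to $\xi\mapsto f(x+D_a\xi)$ on the unit sphere. Let $\bar\xi(x,D_a)\le1$ be the norm of its mean. Taylor's formula and Assumption~\ref{ass:G} give
\begin{equation}\label{eq:bias}
|\E T_n^*-T|\lesssim\E\prod_{a=1}^2D_a\big\{\bar\xi(X_1,D_a)+D_a\big\}.
\end{equation}

For $u\le\sqrt d$, split $[0,1]^d$ into $O(u^{-d})$ cubes of diameter at most $u$. Each cube contains at most two points whose second neighbor is farther than $u$. Thus $\Prb(D_2>u)\lesssim1/(nu^d)$. Since $d\ge3$,
\begin{equation}\label{eq:D}
\E\big[D_2^2\one(D_2>u)\big]\lesssim u^{2-d}/n .
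\end{equation}

\medskip\noindent{\bf Step 3: The three classes.}
Let $h=n^{-1/d}$. In case (A), \eqref{eq:bias} and \eqref{eq:D} with $u=h$ bound the bias by $C\,\E D_2^2\lesssim h^2$.

In case (B), we separate interior and boundary points as in \citet{VTY}. If $u<\delta(x)$, then $\bar\xi(x,u)\le M^2u$. The bias is therefore at most a constant times
\[
\E D_2^4+\E\big[D_2^2\one\{D_2\ge\delta(X_1)\}\big].
\]
The first condition in \eqref{eq:vol} and $f\ge1/M$ give $\Prb(D_2>u\mid X_1)\le2e^{-cnu^d}$. Hence $\E D_2^4\lesssim h^4$, and the second term is at most
\[
\sum_{j\ge1}(jh)^2\,\Prb\{\delta(X_1)\le jh,\ D_2>(j-1)h\}\le2M\sum_{j\ge1}(jh)^{2+\gamma}e^{-c(j-1)^d}\lesssim h^{2+\gamma}.
\]

In case (C), fix $x$ with $f(x)>0$, and put $v=uf(x)^{-1/\alpha}$. For $v\le1$ and every unit vector $\xi$,
\begin{equation}\label{eq:osc}
|f(x+u\xi)-f(x)|\lesssim f(x)v^{\alpha\wedge1}.
\end{equation}
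This is immediate if $\alpha\le1$. If $1<\alpha\le2$, nonnegativity of $f$ gives $0\le f(x)-t\|\nabla f(x)\|+Ct^\alpha$ for all $t>0$. The choice $t=f(x)^{1/\alpha}$ yields $\|\nabla f(x)\|\lesssim f(x)^{1-1/\alpha}$, and \eqref{eq:osc} follows from Taylor's formula.

Using \eqref{eq:osc} for small $v$ and $\bar\xi\le1$ otherwise, we obtain $\bar\xi(x,u)^2\lesssim v^\alpha=u^\alpha/f(x)$. Also $u^2\lesssim u^\alpha/f(x)$ for $u\le\sqrt d$. The product in \eqref{eq:bias} is thus at most $C\min\{D_2^2,D_2^{2+\alpha}/f(X_1)\}$. Since $\E[1/f(X_1)]\le1$, \eqref{eq:D} bounds the bias by $C(u^{2+\alpha}+u^{2-d}/n)$. Take $u=n^{-1/(d+\alpha)}$.
\end{proof}

\section{Proofs of supporting lemmas}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:sites}]
For $0\le i\le k$, let $t_i=i+(k+1)i^2\le3k^3$ and $a_{i+1}=t_ie_1/(6k^3)$. For $i>j$,
\[
t_i-t_j=(i-j)\{1+(k+1)(i+j)\}.
\]
This integer determines $i-j$, by reduction modulo $k+1$, and then $i+j$. The distances between $a_1,\dots,a_{k+1}$ are therefore distinct positive multiples of $1/(6k^3)$. Moving each point by at most $2\eta$ changes each distance by at most $4\eta$. So (ii), and (i) for these points, hold once $\eta<1/(48k^3)$.

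For the other points, take a maximal $t$-separated subset of the sphere of radius $10$, where $t=c'k^{-1/(d-1)}\le1/4$. It has $O(t^{1-d})=O(k)$ elements. Given a point of the sphere, the cap of radius $1/4$ around it is covered by balls of radius $t$ centered at elements within distance $1/2$ of the point. By comparison of areas, there are at least $c''t^{1-d}$ such elements, with $c''$ depending only on $d$. This is at least $k+1$ if $c'$ is small. Finally, choose the constant in $\eta$ so small that also $8\eta<t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shield}]
A hidden point has at least $k$ other hidden points within distance $2$, and every point that is not hidden is at distance at least $8$ from it.

A point $x$ that is not hidden has $\|x\|\ge9$. By Lemma~\ref{lem:sites}(iii), at least $k+1$ points of the list lie within distance $1/2+\eta\le1$ of $10x/\|x\|$. At least $k$ of them differ from $x$, and their distance from $x$ is at most
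\[
\big|\|x\|-10\big|+1<\|x\|-1 .
\]
Every hidden point is at distance at least $\|x\|-1$ from $x$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Steps 1--4 treat the sharp and smooth types together.

\medskip\noindent{\bf Step 1: The weights.}
Let $J'=(d+1)J$ and $p_0=d(k+1)+2\le J'$. Let $\rho$ range over the nodes $1/2+i/(2J')$, $0\le i\le J'$. Let $\lambda_\rho$ be the coefficient of degree $p_0$ in the Lagrange basis polynomial of the node $\rho$. Then
\begin{equation}\label{eq:lagrange}
\sum_\rho\lambda_\rho\rho^{\,i}=\one(i=p_0),\qquad0\le i\le J' .
\end{equation}
The numerator of each basis polynomial has coefficients bounded by $2^{J'}$. Its denominator at the $i$-th node has absolute value $i!(J'-i)!/(2J')^{J'}$. Together with \eqref{eq:lagrange}, this gives
\[
1\le\sum_\rho|\lambda_\rho|\le\frac{(8J')^{J'}}{J'!}\le(8e)^{J'}.
\]
Let $c_{\pm1}=1$ and $c_0=-2$, and give the pattern \eqref{eq:pattern} the weight
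\[
w=(-1)^{r-\sum_i\omega_i}\,\lambda_\rho\,c_\sigma .
\]
The family is indexed by the parameters, so a function may occur more than once. We have $W=2^{r+2}\sum_\rho|\lambda_\rho|\in[1,C^J]$.

\medskip\noindent{\bf Step 2: The sum over $\omega$ leaves only sealed lists.}
Expand $\prod_{l\le j}s(x_l)$ by assigning to each $l$ one of the $r+2$ summands in \eqref{eq:pattern}. The alternating sum over $\omega$ gives an assignment the coefficient one if it uses all $r$ bumps, and zero otherwise. In particular, $m_j=0$ for $j<r$.

Fix an assignment that uses all bumps. Let $H$ be the set of indices assigned to $\hin$ or to one of the first $k+1$ bumps, and let $p\ge k+1$ be its size. The assignment contributes to $m_j$ the term
\begin{equation}\label{eq:term}
\prod_{l\notin H}h_l(x_l)\ \sum_{\rho,\sigma}\lambda_\rho c_\sigma\prod_{l\in H}h_l^\sigma(x_l/\rho),
\end{equation}
where $h_l$ and $h_l^\sigma$ are the assigned functions. The first product is nonnegative and involves neither $\rho$ nor $\sigma$. The term vanishes unless the list is sealed and $H$ is its set of hidden indices.

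\medskip\noindent{\bf Step 3: Part (i).}
Substitute $x_l=\rho v_l$ for $l\in H$. Scaling does not change the graph of the hidden points. It therefore suffices to show that, for every graph $\mathsf g$ on $H$ and all responses,
\begin{equation}\label{eq:hidden}
\sum_{\rho,\sigma}\lambda_\rho c_\sigma\,\rho^{dp}\int\one\{\text{the graph of }(v_l)_{l\in H}\text{ is }\mathsf g\}\prod_{l\in H}h_l^\sigma(v_l)\,q_\vartheta(y_l\mid\rho v_l)\dr v=0 .
\end{equation}

Suppose that $p\ge k+2$. The integral is a polynomial in $\rho$ of degree at most $p$. All powers of $\rho$ in \eqref{eq:hidden} thus lie between $dp$ and $(d+1)p\le J'$. Since $d\ge3$, we have $dp\ge d(k+1)+d>p_0$. The sum over $\rho$ vanishes by \eqref{eq:lagrange}.

Suppose that $p=k+1$. Each of the first $k+1$ bumps is then used exactly once, and $\hin$ is not used. By Lemma~\ref{lem:sites}(ii), the graph is the same for all $v$ in the support of the product and all $\sigma$. The integral is therefore either zero for all $\sigma$ or a product of integrals over single points. The only factor that involves $\sigma$ is
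\[
\int b_1^\sigma(v)q_\vartheta(y\mid\rho v)\dr v=\int b_1^0(v)q_\vartheta(y\mid\rho v+\rho\sigma\eta e_1)\dr v .
\]
It is affine in $\sigma$, so the sum over $\sigma$ vanishes.

\medskip\noindent{\bf Step 4: Part (ii).}
Let $\varphi$ be a polynomial of degree at most two. Multiply \eqref{eq:term} by $\varphi(x_l)$, integrate, and make the same substitution. If $p\ge k+2$, the powers of $\rho$ lie between $dp>p_0$ and $dp+2\le J'$, so the result is zero.

If $p=k+1$, the integral depends on $\sigma$ only when $l$ is the index assigned to the first bump. The other indices contribute zero, because $\sum_\sigma c_\sigma=0$. For the remaining index,
\[
\sum_\sigma c_\sigma\int b_1^\sigma(v)\varphi(\rho v)\dr v=
\begin{cases}0,&\varphi\text{ affine},\\ 2\rho^2\eta^2\,\beta\eta^d,&\varphi=\varphi_0 .\end{cases}
\]
In the second case the total power of $\rho$ is $p_0$. So the assignment contributes
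\[
2\eta^2(\beta\eta^d)^{k+1}\prod_{l\notin H}\int_Uh_l\ \ge0
\]
to $I_j(\varphi_0)$. When $j=r$, there are $r!$ assignments, each using every bump once. This gives the formula for $I_r(\varphi_0)$.

\medskip\noindent{\bf Step 5: The flat type.}
Let $\tau$ range over the nodes $i\varepsilon/J$, $0\le i\le J$, and let $\lambda'_\tau$ be the values at $1$ of their Lagrange basis polynomials. As in Step 1,
\[
1\le\sum_\tau|\lambda'_\tau|\le\frac{(2J/\varepsilon)^J}{J!}\le(2e/\varepsilon)^J .
\]
For each smooth pattern $s$ of Step 1, give $1+\tau(s-1)$ the weight $w(s)\lambda'_\tau$. Interpolation is exact for polynomials of degree at most $J$. Hence, for $j\le J$,
\[
\sum_\tau\lambda'_\tau\prod_{l\le j}\big[1+\tau\{s(x_l)-1\}\big]=\prod_{l\le j}s(x_l).
\]
Thus $m_0,\dots,m_J$ are the same as for the smooth type, and both assertions follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:support}]
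Constants in this proof depend only on $d$.

\medskip\noindent{\bf Step 1: Volumes of balls.}
Suppose that a closed set $F$ satisfies $|F\cap B(x,u)|\ge cu^d$ for $x\in F$ and $u\le1$. Take finitely many disjoint closed balls in $F$, with radii in $[R_0/2,R_0]$. From a ball of radius $R$, remove the concentric open ball of radius $3R/4$. Into the hole put either nothing or a closed ball of radius at least $R/24$. We claim that the resulting set $F'$ satisfies the same volume bound, with a constant depending only on $c$ and $d$.

Let $x\in F'$. If $u>4R_0$, each selected ball that meets $B(x,u/2)$ lies in $B(x,u)$ and keeps at least a quarter of its volume. Hence $|F'\cap B(x,u)|\ge|F\cap B(x,u/2)|/4$. Now let $u\le4R_0$. If $x$ lies in a selected ball, then it lies in a closed ball of radius at least $R_0/48$ contained in $F'$. If it does not, then $F$ and $F'$ agree on $B(x,u/32)$. The claim follows in every case.

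The support of $f_\bs$ is obtained from the cube by two such operations. The first has $R=12\ell$ and puts back balls of radius $\rho\ell$. The second takes place around the sites, with $R=4\eta\rho\ell$ or $R=4\eta\ell$, and puts back either nothing or a ball of radius $R/4$. This proves the first condition in \eqref{eq:vol}.

\medskip\noindent{\bf Step 2: The boundary layer.}
Since $f_\bs\le2$, it suffices to bound the volume of the points of the cube within distance $u$ of the boundary of the support. The faces of the cube contribute $O(u)$. If $u\ge\ell$, the spheres contribute $O(\ell^\gamma+u)=O(u^\gamma)$, because they lie in the slab.

Let $u<\ell$. We claim that each cell contributes $O(u\ell^{d-1})$. This is clear for its two large spheres, of radii $\rho\ell$ and $9\ell$. There are also at most $2r$ small spheres, of radius at most $3\eta\ell$. If $u\le\eta\ell$, they contribute $O\{ru(\eta\ell)^{d-1}\}$, and $r\eta^{d-1}\lesssim1$. If $u>\eta\ell$, their $u$-neighborhoods lie within $4u$ of a sphere of radius $10\ell$ or of a segment of length at most $\ell$, which again gives the claim. Summing over the cells gives $O(Ku\ell^{d-1})=O(u\ell^{\gamma-1})=O(u^\gamma)$.
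\end{proof}

\end{document}
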